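# HOW LARGE A REGION CAN DISTANCE-TO-MEASURE SIGNATURES MISS?

Claude

*Autonomous unpublished manuscript*

Brécheteau (2025) tests uniformity on a homogeneous space by comparing distance-to-measure signatures, which depend on a mass parameter $h$. We ask how small a set can carry a measure that has exactly the signature of the uniform measure. On a compact homogeneous Riemannian manifold of dimension $d$, as $h\to0$, the answer is governed by the sphere packing density $\Delta_d$. Any open set of relative volume above $(d+2)/(2^{d+1}\Delta_d)$ carries such a measure, and this bound is optimal up to a factor $\min\{1/\Delta_d,\,e(d+2)/2\}$. The critical volume is exactly $3/4$ on the circle, lies between $0.5$ and $0.552$ on surfaces, and tends to zero with the dimension. If $h\to0$ and $nh/\log n\to\infty$, the power of the homogeneity test tends to zero against i.i.d. samples from suitable smooth densities, depending on $n$, that vanish on 24% of the circle or on 43% of a surface. On the sphere $\mathbb S^d$, with $d$ large and $2\le M\le\sqrt d/(\log d)^3$, the smallest cap carrying a measure that matches all the signatures $h=1/M,2/M,\dots,1$ has volume $\exp\{-\Theta(\sqrt d/(M\sqrt{\log M}))\}$.

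## 1. Introduction.

1.1. *Empty regions and tests of uniformity.* A large region without data is one of the plainest departures from uniformity. Nearest neighbour statistics see it only indirectly: the data are more crowded elsewhere, so neighbours should be closer. For a fixed density this reasoning leads to consistent tests, as in Ebner, Henze and Yukich (2018). It can fail if the alternative has structure at the scale of the neighbourhoods.

We quantify this failure for the tests of Brécheteau (2025). They use the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011), through the signatures of Brécheteau (2019). Section 2.1.3 of Brécheteau (2025) lists measures without full support among the alternatives that signatures detect, and treats constant densities on a subset quantitatively. On the other hand, Section 4.3 of that paper notes that some four-point measures on the circle have the uniform signature at $h=1/2$. That example is the closest precedent for this work. It leaves open whether a region of fixed size can stay hidden when $h$ is small, or when many values of $h$ are combined.

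Other statistics have known blind spots. Mémoli and Needham (2022) study when distance distributions fail to determine a space. Jiang and Pham (2025) use spherical designs to build alternatives missed by the Rayleigh, Bingham and packing tests. We know of no earlier result on the size of the largest region that a signature can miss.

1.2. *Signatures on homogeneous manifolds.* Let $\mathscr X$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Write $\mathrm{dist}$ for the geodesic distance and $\mu_0$ for the volume measure, and scale the metric so that $\mu_0(\mathscr X)=1$. We assume that $\mathscr X$ is homogeneous in the weak sense that $\mu_0(\mathrm B(x,r))$ does not depend on $x$ for small $r$. Spheres, flat tori, Grassmannians and closed hyperbolic surfaces are examples.

Let $\mu$ be a probability measure, let $h\in(0,1]$, and let $Q_{\mu,x}$ be the quantile function of $\mathrm{dist}(x,X)^2$ for $X\sim\mu$. The *distance to the measure* $\mu$ is the continuous function given by
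$$\mathrm d_{\mu,h}(x)^2=\frac1h\int_0^hQ_{\mu,x}(s)\,ds .$$
The *signature* $s_h(\mu)$ is the law of $\mathrm d_{\mu,h}(X)$ for $X\sim\mu$.

For small $h$, and for all $h$ on a sphere, $\mathrm d_{\mu_0,h}$ is a constant $\mathrm d_h$. Let $r_h$ be the radius of a ball of volume $h$, and let $\omega_d$ be the volume of the Euclidean unit ball. As $h\to0$,
$$h\sim\omega_dr_h^d,\qquad \mathrm d_h^2\sim\frac d{d+2}\,r_h^2. \tag{1.1}$$

DEFINITION 1.1. *A probability measure $\mu$ is $h$-invisible if $s_h(\mu)=s_h(\mu_0)$, that is, if $\mathrm d_{\mu,h}=\mathrm d_h$ on $\mathrm{Supp}(\mu)$.*

For a sample of size $n$ with empirical measure $\hat\mu_n$, the statistics of Brécheteau (2025) are the Wasserstein distances
$$T^{\rm hom}_{n,h}=\mathcal W_1\big(s_h(\hat\mu_n),s_h(\mu_0)\big),\qquad T^{\rm iid}_{n,h}=\mathcal W_2\big(s_h(\hat\mu_n),\bar s_{n,h}\big).$$
The quantile function of $\bar s_{n,h}$ is the expected quantile function of $s_h(\hat\mu_n)$ under the null hypothesis of i.i.d. sampling from $\mu_0$. The tests $\phi^{\rm hom}_{n,h}$ and $\phi^{\rm iid}_{n,h}$ reject when their statistic exceeds its null $(1-\alpha)$-quantile.

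1.3. *Contributions and organisation of the paper.* Each of our three theorems pairs a construction with a converse.

- Theorem 2.1 locates the volume below which a set carries no $h$-invisible measure for small $h$. Its converse part rests on a packing inequality for arbitrary measures, Proposition 2.1.
- Theorem 2.2 treats a whole regular grid of parameters on a high-dimensional sphere. It gives the order of the logarithm of the volume of the smallest admissible cap.
- Theorem 3.1 concerns the tests themselves. Below one volume both tests reject every sample. Above another, the homogeneity test can have power tending to zero.

Section 2 states the results on signatures and Section 3 those on tests. Section 4 lists the remaining gaps. All proofs are in the Supplement that follows it.

## 2. Supports of invisible measures.

### 2.1. *One small parameter and sphere packing.*

2.1.1. *An example on the circle.* On the circle of length one, $\mathrm d_h^2=h^2/12$. Take an integer $N\ge2$ and put $h=3/(2N)$. Place $N$ atoms of mass $2h/3$ in a row, with spacing $h/2$.

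Each atom finds two thirds of the mass $h$ at distance zero and the last third at distance $h/2$. Its squared distance to the measure is therefore $\frac13(h/2)^2=h^2/12$. So the measure is $h$-invisible, and it lies in an arc of length less than $3/4$, however small $h$ is. We shall see that the constant $3/4$ cannot be lowered as $h\to0$.

2.1.2. *The critical volume.* Let $\Delta_d$ be the maximal density of a packing of equal balls in $\mathbb R^d$. Set
$$\theta_d^+=\frac{d+2}{2^{d+1}\Delta_d},\qquad \theta_d^-=\max\Big\{\frac{d+2}{2^{d+1}},\ \frac1{e\,2^d\Delta_d}\Big\}.$$

THEOREM 2.1. *(i) Let $U\subset\mathscr X$ be open, with $\mu_0(U)>\theta_d^+$. For every sufficiently small $h$, there is an $h$-invisible measure supported on a finite subset of $U$.*

*(ii) Let $A\subset\mathscr X$ be closed, with $\mu_0(A)<\theta_d^-$. There is $c>0$ such that, for every sufficiently small $h$ and every probability measure $\mu$ on $A$,*
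$$\mathcal W_1\big(s_h(\mu),s_h(\mu_0)\big)\ge c\,\mathrm d_h .$$

Parts (i) and (ii) are proved in Sections S.2 and S.3.

The two constants satisfy $\theta_d^+/\theta_d^-\le\min\{1/\Delta_d,\,e(d+2)/2\}$. In particular
$$\theta_1^-=\theta_1^+=\tfrac34,\qquad \theta_2^-=\tfrac12,\qquad\theta_2^+=\tfrac{\sqrt3}\pi=0.5513\ldots$$
Finding the exponential rate of the critical volume as $d\to\infty$ is thus equivalent to finding that of $\Delta_d$.

For $d\ge2$, Ball (1992) proved $\Delta_d\ge2(d-1)\zeta(d)2^{-d}$. Hence $\theta_d^+<1$ in every dimension, and a region of fixed size can always be hidden. Klartag (2026) proved $\Delta_d\ge cd^22^{-d}$, which gives $\theta_d^+=O(1/d)$.

2.1.3. *A packing inequality for measures.* Part (ii) must cover measures that look nothing like packings, and whose neighbourhood radius varies from point to point. We use the following notion.

DEFINITION 2.1. *Let $h,D>0$. A finite, compactly supported measure $\nu$ on a metric space is $(h,D)$-sparse if there is a continuous function $u:\mathrm{Supp}(\nu)\to(0,\infty)$ such that*
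$$\int\big(1-u(x)\,\mathrm{dist}(x,y)^2\big)_+\,d\nu(y)\le h\big(1-u(x)D^2\big)\quad\text{for all }x\in\mathrm{Supp}(\nu). \tag{2.1}$$

We shall check that the restriction of any probability measure $\mu$ to $\{\mathrm d_{\mu,h}\ge D\}$ is $(h,D)$-sparse.

PROPOSITION 2.1. *Let $R\subset\mathbb R^d$ be a closed cube and let $r=D\sqrt{(d+2)/d}$. Every $(h,D)$-sparse measure $\nu$ on $R$ satisfies*
$$\nu(R)\le\frac h{\omega_dr^d}\cdot\frac{|R|+o(1)}{\theta_d^-}\qquad\text{as }r\to0,$$
*where the $o(1)$ term depends only on $R$ and $r$.*

The proof is in Section S.3.

### 2.2. *A grid of parameters on the sphere.*

Section 4.1 of Brécheteau (2025) aggregates tests over $h=0.1,0.2,\dots,1$. On $\mathbb S^d$, let $v_{d,M}$ be the infimum of the relative volumes of closed caps carrying a measure that is $(j/M)$-invisible for all $j=1,\dots,M$ at once.

THEOREM 2.2. *There are absolute constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$.*

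*(i) If $2\le M\le\sqrt d/(\log d)^3$, then*
$$\log\frac1{v_{d,M}}\ge c\,\frac{\sqrt d}{M\sqrt{\log M}} .$$
*This bound is attained by the uniform measure on a set of $N\le d$ points.*

*(ii) For every $M\ge2$,*
$$\log\frac1{v_{d,M}}\le C\Big(1+\frac{\sqrt d}{M\sqrt{\log M}}\Big).$$

The proof is in Section S.4.

For the ten-point grid, the smallest cap has volume $e^{-\Theta(\sqrt d)}$. To exclude caps of vanishing volume, a regular grid needs $d^{1/2-o(1)}$ parameters, and $\sqrt d$ suffice. Viewed as a sample, the point set in (i) has $T^{\rm hom}_{N,j/M}=0$ for every $j$, so none of these homogeneity tests rejects it at any level.

## 3. Power of the tests against empty regions.

Invisibility of $\mu$ does not by itself make a test powerless against i.i.d. samples from $\mu$. The empirical signature may fluctuate more than it does under the null hypothesis, and the test can detect that. We therefore use lighter atoms, at some cost in volume.

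Let $\Delta_d^L$ be the maximal density of a lattice packing. Define $w_d\in(0,1)$ and $\theta^*_d$ by
$$\frac{w_d}{(1-w_d)^2}=\frac{8(d+2)}{d^2(d+4)},\qquad \theta_d^*=\frac1{2^d\Delta_d^L\,w_d}\Big(\frac d{(d+2)(1-w_d)}\Big)^{d/2}.$$

THEOREM 3.1. *Fix $\alpha\in(0,1)$. Let $h=h_n\to0$ with $nh_n/\log n\to\infty$.*

*(i) Let $A$ be closed, with $\mu_0(A)<\theta_d^-$. For large $n$, both $\phi^{\rm hom}_{n,h}$ and $\phi^{\rm iid}_{n,h}$ reject every sample contained in $A$.*

*(ii) Let $U$ be open, with $\mu_0(U)>\theta_d^*$. For large $n$ there are $h_n$-invisible measures $\nu_n$, supported in $U$, such that under i.i.d. sampling from $\nu_n$,*
$$\mathbb P_{\nu_n}\big(\phi^{\rm hom}_{n,h}=1\big)\longrightarrow0 .$$
*The same limit holds for a sequence of measures with smooth densities supported in $U$. These need not be exactly invisible.*

The proof is in Section S.5. Table 1 gives numerical values, obtained from the lattices $\mathbb Z$, $A_2$, $A_3$ and $D_4$.

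| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\theta_d^-$ | 0.75 | 0.5 | 0.3125 | 0.1875 |
| $\theta_d^+\le$ | 0.75 | 0.552 | 0.423 | 0.304 |
| $\theta_d^*\le$ | 0.753 | 0.562 | 0.444 | 0.334 |

TABLE 1. *Critical volumes of the support.*

On the circle, in the regime of Theorem 3.1, a fixed empty arc longer than $25\%$ is eventually always detected. An empty arc of $24.7\%$ can be missed by $\phi^{\rm hom}_{n,h}$ with probability tending to one.

As $d\to\infty$, we have $w_d\sim8/d^2$ and $\theta_d^*\sim d^2/(8e\,2^d\Delta_d^L)$. Gargava, Gröbner and Simkin (2026, Theorem 1.1) prove that $\Delta_d^L\ge cd^2(\log\log d)2^{-d}$ for all large $d$. Their bound gives $\theta_d^*\to0$.

## 4. Conclusions and Perspectives.

Taking $h$ small does not make the uniform signature force a measure to spread over the whole manifold. How far it must spread is a sphere packing problem. In high dimension, a regular grid of moderately many parameters does not force it either. Our alternatives depend on $h$, so they do not contradict consistency against a fixed density as $h\to0$.

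Three questions remain. First, we determine the critical volume exactly only for $d=1$, and it is natural to ask whether it equals $\sqrt3/\pi$ on surfaces. Second, Theorem 3.1(ii) concerns only $\phi^{\rm hom}_{n,h}$. The test $\phi^{\rm iid}_{n,h}$ also reacts to fluctuations that are too small, and we do not prove that its power can vanish. Third, Theorem 2.2 concerns regular grids. Its construction exploits the interval $(0,1/M)$, so grids refined near their endpoints may do much better.

## Supplement: proofs.

### S.1. *Three tools.*

**A dual formula.** Put
$$K_\rho\mu(x)=\int(\rho^2-\mathrm{dist}(x,y)^2)_+\,d\mu(y),\qquad \rho_\mu(x)=\min\{\rho\ge0:\mu(\overline{\mathrm B}(x,\rho))\ge h\}.$$
The function $\rho_\mu$ is 1-Lipschitz, and
$$h\,\mathrm d_{\mu,h}(x)^2=\max_{\rho\ge0}\big\{h\rho^2-K_\rho\mu(x)\big\},\quad\text{attained at }\rho=\rho_\mu(x). \tag{S.1}$$
Indeed, with $Q=Q_{\mu,x}$ we have $h\rho^2-\int_0^1(\rho^2-Q)_+\le\int_0^hQ$. Equality holds when $Q\le\rho^2$ on $(0,h)$ and $Q\ge\rho^2$ on $(h,1)$. This is the formula of Rockafellar and Uryasev (2000) for integrated quantiles.

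**Charts.** Normal charts of small radius are almost isometric. Cut a set into finitely many pieces lying in such charts, and approximate their images by cubes. For every $\lambda>1$ this gives the following.

(C1) Let $U$ be open and $v<\mu_0(U)$. There are finitely many closed cubes $R_j$ centred at the origin, with $\sum|R_j|>v$, and $\lambda$-bi-Lipschitz maps $\Phi_j:R_j\to U$ with disjoint images.

(C2) Let $A$ be closed and $v>\mu_0(A)$. Then $A$ is covered by finitely many compact sets $A_j$ that have $\lambda$-bi-Lipschitz embeddings $\Psi_j$ into closed cubes $R_j$, with $\sum|R_j|<v$.

Let $\mathcal N(R,s)$ be the largest number of points of a cube $R$ with mutual distances at least $s$. We use the standard characterisation of the packing density:
$$\mathcal N(R,s)\,\omega_d(s/2)^d\to\Delta_d|R|\qquad(s\to0). \tag{S.2}$$

**A continuation lemma.** Let $x_1(t),\dots,x_N(t)$ be continuous paths in $\mathscr X$, indexed by a compact interval $I$. For $0\le\beta<1/N$, let $\Sigma_\beta=\{p\in\mathbb R^N:p_i\ge\beta,\ \sum p_i=1\}$. Put
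$$\mu_{t,p}=\sum_ip_i\delta_{x_i(t)},\qquad g_i(t,p)=\mathrm d_{\mu_{t,p},h}(x_i(t)).$$
Call $p\in\Sigma_\beta$ *balanced at time $t$, with value $c$*, if $g_i(t,p)\le c$ for all $i$, with equality whenever $p_i>\beta$.

LEMMA S.1. *Suppose that all balanced vectors have value at least $\mathrm d_h$ at one end of $I$, and value at most $\mathrm d_h$ at the other. Then at some time there is a balanced vector with value $\mathrm d_h$.*

PROOF. The map $g$ is continuous by (S.1). Let $\Pi$ be the Euclidean projection onto $\Sigma_\beta$. The equation $p=\Pi(p+g(t,p))$ says that $p$ maximises the linear form $\langle g(t,p),\cdot\rangle$ on $\Sigma_\beta$. This holds exactly when $p$ is balanced.

The theorem of Browder (1960) states the following. If $\Sigma\subset\mathbb R^N$ is nonempty, compact and convex, and $f:I\times\Sigma\to\Sigma$ is continuous, then $\{(t,p):f(t,p)=p\}$ has a connected subset meeting both ends of $I$. On this subset the value $\max_ig_i$ is continuous, so it equals $\mathrm d_h$ somewhere. $\square$

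### S.2. *Proof of Theorem 2.1(i).*

Choose $v$ and $\lambda>1$ with $\lambda^d\theta_d^+<v<\mu_0(U)$. Take the cubes $R_1,\dots,R_J$ given by (C1). In each cube choose a largest $\lambda r_h$-separated set, and let $x_1,\dots,x_N\in U$ be all their images. For small $h$ these points are $r_h$-separated. By (1.1) and (S.2),
$$Nh\to2^d\Delta_d\,\lambda^{-d}\sum_j|R_j|>\frac{d+2}2 .$$
Hence $1/N\le h(1-\mathrm d_h^2/r_h^2)$ for small $h$.

Define paths on $[0,1]$ by contracting each cube to its centre, and take $\beta=0$.

At time $0$, every $p$ has a coordinate $p_i\le1/N$. Formula (S.1) with $\rho=r_h$ gives
$$hg_i^2\ge hr_h^2-r_h^2/N\ge h\,\mathrm d_h^2 .$$
So every balanced vector has value at least $\mathrm d_h$.

At time $1$ there are only $J$ locations. If $h\le1/J$, one of them carries mass at least $h$. Some $i$ then has $p_i>0$ and $g_i=0$, so every balanced vector has value $0$.

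Lemma S.1 gives $(t,p)$ such that $g_i=\mathrm d_h$ whenever $p_i>0$. The measure $\mu_{t,p}$ is $h$-invisible and is supported in $U$. $\square$

### S.3. *Proofs of Proposition 2.1 and Theorem 2.1(ii).*

Spreading the mass of each point over a ball is a classical device in packing bounds (Blichfeldt, 1929). For equal balls, the second moment computation below is the trivial case of the bound of Cohn and Elkies (2003). The next lemma allows us to use balls of different sizes. For $0<a<\sqrt2$, put
$$k_a(t)=\big(1-(2-a^2)t^2\big)_+ .$$

LEMMA S.2. *Consider two Euclidean balls with diameters $0<a\le b<\sqrt2$ and centres at distance $t$. Let $f(t)$ be the fraction of the first ball that lies in the second. Then*
$$2f(t)\le G(t):=\frac{b^2}{a^2}\,k_a(t)+k_b(t).$$

PROOF. Put $t_0=\frac12\sqrt{b^2-a^2}$ and $t_1=\frac12(a+b)$. For $t\ge t_1$ we have $f=0$. For $t\le t_0$,
$$G(t)\ge2+\frac{b^2-a^2}{4a^2}\Big[4-b^2(2-a^2)-a^2(2-b^2)\Big]\ge2,$$
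because the bracket equals $(2-a^2)(2-b^2)+a^2b^2$.

Now let $t_0\le t\le t_1$, and slice both balls by lines parallel to the line of centres. Suppose that such a line meets the first ball in a chord of half-length $p\in(0,a/2]$. It then meets the second in a chord of half-length $P=\sqrt{p^2+t_0^2}$. The covered fraction of the first chord is at most $\big(\frac12+\frac{P-t}{2p}\big)_+$.

The derivative of $(P-t)/p$ with respect to $p$ is $(t-t_0^2/P)/p^2\ge0$. So this bound is largest at $p=a/2$, and
$$2f(t)\le\ell(t):=\frac{a+b-2t}a .$$

It remains to show that $\ell\le G$ on $[t_0,t_1]$. The function $k_b$ is concave there, since $(2-b^2)^{-1/2}\ge b\ge t_1$. The function $k_a$ is concave on each side of the point
$$t_*=(2-a^2)^{-1/2}\ge\max(a,1/\sqrt2)>t_0 .$$
As $\ell$ is affine, it suffices to check $t_0$, $t_1$ and, when $t_*<t_1$, the point $t_*$. We have $\ell(t_1)=0$. Also $\ell(t_0)\le2\le G(t_0)$, since $2t_0\ge b-a$.

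Suppose that $t_*<t_1$. The inequality $\ell(t_*)\le k_b(t_*)$ reads $b+a(2-b^2)t_*^2-2t_*\le0$. Since $a\le t_*$, it follows from $H(t_*)\le0$, where $H(t)=b+(2-b^2)t^3-2t$. The function $H$ is convex on $[0,\infty)$, we have $t_*\in[1/\sqrt2,b]$, and
$$H(1/\sqrt2)=-\frac{(b-\sqrt2)^2}{2\sqrt2}\le0,\qquad H(b)=-b(1-b^2)^2\le0 .\qquad\square$$

PROOF OF PROPOSITION 2.1. Let $m=\nu(R)>0$. The left side of (2.1) is positive, so $uD^2<1$. Step 1 gives the second term in $\theta_d^-$. Steps 2 and 3 give the first.

*Step 1: comparison with packings.* On $\mathrm B(x,D)$ the integrand in (2.1) is at least $1-u(x)D^2$. So $\nu(\mathrm B(x,D))\le h$ for all $x\in\mathrm{Supp}(\nu)$. The balls of radius $D$ around a maximal $D$-separated subset of the support cover the support. Hence $m\le h\,\mathcal N(R,D)$. By (S.2) and $(r/D)^d\le e$,
$$m\le\frac h{\omega_dr^d}\,e\,2^d\Delta_d\,\big(|R|+o(1)\big).$$

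In the next two steps we rescale mass and length so that $h=r=1$. Then $D^2=1-w$, where $w=2/(d+2)$.

*Step 2: a second moment bound, for $d\ge2$.* Define $a(x)>0$ by
$$w\,a(x)^d=1-(1-w)u(x).$$
Bernoulli's inequality gives $a^d\ge1+\frac d2(a^2-1)$. Since $wd/2=1-w$, it follows that $u\le2-a^2$. Thus $a<\sqrt2$, and (2.1) implies
$$\int k_{a(x)}(|x-y|)\,d\nu(y)\le w\,a(x)^d. \tag{S.3}$$

Let $B_x$ be the ball with centre $x$ and diameter $a(x)$. Since $(b/a)^2\le(b/a)^d$ for $a\le b$, Lemma S.2 gives
$$\frac{|B_x\cap B_y|}{|B_x|\,|B_y|}\le\frac12\Big(\frac{k_{a(x)}(|x-y|)}{|B_x|}+\frac{k_{a(y)}(|x-y|)}{|B_y|}\Big).$$
Set $F=\int|B_x|^{-1}\mathbb 1_{B_x}\,d\nu(x)$, so that $\int F=m$. Integrate the last inequality against $\nu\otimes\nu$, and use (S.3) together with $|B_x|=\omega_d2^{-d}a(x)^d$. This gives
$$\int F^2\le\frac{2^dw}{\omega_d}\,m .$$
The function $F$ vanishes outside $R+\mathrm B(0,1)$. By the Cauchy–Schwarz inequality, $m\le2^dw\,|R+\mathrm B(0,1)|/\omega_d$. In the original units,
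$$m\le\frac h{\omega_dr^d}\cdot\frac{2^{d+1}}{d+2}\,|R+\mathrm B(0,r)| .$$

*Step 3: a minimum principle, for $d=1$.* Let $R=[-L/2,L/2]$. We claim that $m\le\frac23L+2$. If not, choose $\kappa>2/3$ with $m\ge\kappa L+2$. Consider
$$V(x)=\frac12\int|x-y|\,d\nu(y)-\frac\kappa2x^2\qquad\text{on }J=\Big[-\frac m{2\kappa},\frac m{2\kappa}\Big].$$
Within $J$, this function is strictly decreasing to the left of $R$ and strictly increasing to the right of $R$. It is strictly concave on every interval that misses the support. So it attains its minimum at some $x\in\mathrm{Supp}(\nu)$.

For $0<\rho\le1/\kappa$ the points $x\pm\rho$ lie in $J$, and
$$0\le V(x+\rho)+V(x-\rho)-2V(x)=\int(\rho-|x-y|)_+\,d\nu(y)-\kappa\rho^2 .$$
Using $(1-s^2)_+\ge(1-|s|)_+$ and monotonicity in $\rho$, we obtain
$$\int\big(1-|x-y|^2/\rho^2\big)_+\,d\nu(y)\ge\min(\kappa\rho,1)\qquad\text{for all }\rho>0 .$$
Take $\rho=u(x)^{-1/2}$. Then (2.1) gives $\min(\kappa\rho,1)\le1-\frac1{3\rho^2}$. The right side is less than $1$, and it is at most $\frac23\rho$ by the arithmetic–geometric mean inequality. This contradiction proves the claim.

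In the original units the claim reads $m\le\frac h{2r}\cdot\frac43(|R|+3r)$. $\square$

PROOF OF THEOREM 2.1(ii). Choose $v>\mu_0(A)$ and $\lambda>1$ with $\lambda^{2d}v<\theta_d^-$, and apply (C2). Let $\nu$ be the restriction of $\mu$ to the closed set $\{\mathrm d_{\mu,h}\ge\mathrm d_h/\lambda\}$.

On this set $\rho_\mu\ge\mathrm d_{\mu,h}>0$. Dividing (S.1) by $\rho_\mu^2$ shows that $\nu$ is $(h,\mathrm d_h/\lambda)$-sparse, with $u=\rho_\mu^{-2}$. Restrictions of sparse measures are sparse. Replacing $u$ by $\lambda^2u$ shows that the image of $\nu|_{A_j}$ under $\Psi_j$ is $(h,\mathrm d_h/\lambda^2)$-sparse.

Apply Proposition 2.1 to each image. By (1.1), the corresponding radius is $r\sim r_h/\lambda^2$. Summing over $j$ gives, uniformly in $\mu$,
$$\nu(\mathscr X)\le\frac{\lambda^{2d}v}{\theta_d^-}+o(1)\le1-c'$$
for some $c'>0$ and all small $h$. Therefore
$$\mathcal W_1(s_h(\mu),s_h(\mu_0))=\int|\mathrm d_{\mu,h}-\mathrm d_h|\,d\mu\ge c'(1-1/\lambda)\,\mathrm d_h.\qquad\square$$

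### S.4. *Proof of Theorem 2.2.*

Invisibility is unaffected by scaling, so we use the unit sphere of $\mathbb R^{d+1}$. All constants in this section are absolute.

Call the intervals $((j-1)/M,j/M)$ *blocks*. Let $b_1\le\dots\le b_M$ be the means of $Q_{\mu_0,x}-\pi^2/4$ over the blocks. A measure $\mu$ is invisible on the whole grid if and only if, for each $x\in\mathrm{Supp}(\mu)$, the function $Q_{\mu,x}-\pi^2/4$ has these block means.

We use the expansion
$$\cos\sqrt{\pi^2/4+y}=-y/\pi+O(y^2),\qquad-\pi^2/4\le y\le3\pi^2/4. \tag{S.4}$$
We also use the standard estimates for the cap around a unit vector $\mathbf e$:
$$c\,e^{-Cd\tau^2}\le\mu_0\{x:\langle x,\mathbf e\rangle\ge\tau\}\le e^{-d\tau^2/2},\qquad0\le\tau\le1/4. \tag{S.5}$$

*Step 1: the block means.* For $X\sim\mu_0$, put $T=\langle x,X\rangle$ and
$$Y=\mathrm{dist}(x,X)^2-\pi^2/4=-\pi T+O(T^2).$$
We have $\mathbb ET=0$, $\mathbb ET^2\le1/d$ and $\mathbb ET^4\le3/d^2$. Hence
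$$\Big|\frac1M\sum_jb_j\Big|=|\mathbb EY|\le\frac Cd,\qquad\frac1M\sum_jb_j^2\le\mathbb EY^2\le\frac Cd. \tag{S.6}$$

Write $-T=Z/|G|$, where $G$ is a standard Gaussian vector in $\mathbb R^{d+1}$ and $Z$ is its first coordinate. Since $T$ and $|G|$ are independent,
$$\|\sqrt d\,Y/\pi-Z\|_2\le\|T\|_2\,\big\|\sqrt d-|G|\big\|_2+C\sqrt d\,\|T^2\|_2\le C/\sqrt d .$$
The same bound holds for the $L^2$ distance between the two quantile functions. Let $z_j$ be the block means of the standard Gaussian quantile function $q$. Then
$$b_j=\frac{\pi z_j}{\sqrt d}+O\Big(\frac{\sqrt M}d\Big). \tag{S.7}$$

The Gaussian block means satisfy
$$|z_j|\le\sqrt{2\log M},\qquad z_2-z_1=z_M-z_{M-1}\asymp\frac1{\sqrt{\log M}}. \tag{S.8}$$
The first bound follows from Jensen's inequality, which gives $e^{sz_j}\le Me^{s^2/2}$ for all real $s$. The second is trivial for $M=2$. For $M\ge3$, insert the estimate $q'(t)\asymp1/(t\sqrt{\log(1/t)})$, valid on $(0,2/3]$, into
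$$z_2-z_1=M\int_0^{1/M}\int_s^{s+1/M}q'(t)\,dt\,ds .$$

*Step 2: proof of (ii).* Let $\mu$ be invisible on the grid. Take $x\in\mathrm{Supp}(\mu)$ and put $Q=Q_{\mu,x}-\pi^2/4$.

On an interior block $j$, monotonicity gives $b_{j-1}\le Q\le b_{j+1}$. On the first block $0\le b_2-Q\le\pi^2$, so
$$Q^2\le2b_2^2+2\pi^2(b_2-Q).$$
In the same way $Q^2\le2b_{M-1}^2+2\pi^2(Q-b_{M-1})$ on the last block. By (S.6)–(S.8),
$$\int_0^1Q^2\le\frac Cd+\frac{2\pi^2}M\big(b_2-b_1+b_M-b_{M-1}\big)\le C\eta,\qquad\eta:=\frac1d+\frac1{M\sqrt{d\log M}} .$$

By (S.4) and (S.6), $\int\langle x,y\rangle\,d\mu(y)\le C\eta$. Integrating in $x$ gives $|\int y\,d\mu(y)|^2\le C\eta$. If $\mu$ is carried by $\{\langle\cdot,\mathbf e\rangle\ge\tau\}$ with $\tau\ge0$, it follows that $\tau^2\le C\eta$. For large $d$, (S.5) then proves (ii).

*Step 3: the prescribed distances.* Assume that $2\le M\le\sqrt d/(\log d)^3$. By (S.7) and (S.8), $b_2-b_1\asymp(d\log M)^{-1/2}$. Let $k$ be the least even integer with $k-1\ge\pi^2/(b_2-b_1)$, and put $N=kM$. Then
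$$N\asymp M\sqrt{d\log M},\qquad N\le Cd/(\log d)^{5/2}. \tag{S.9}$$
Set
$$y_1=b_1+\frac{b_1+\pi^2/4}{k-1}\in[b_1,b_2],\qquad y_j=b_j\quad(j\ge2).$$

We seek $N$ points with the following property. Each point has $k-1$ others at squared distance $\pi^2/4+y_1$, and $k$ others at squared distance $\pi^2/4+y_j$ for every $j\ge2$.

The uniform measure on such a set is invisible on the grid. Indeed the $y_j$ are nondecreasing. The first block includes the point itself, so its mean is $((k-1)y_1-\pi^2/4)/k=b_1$.

*Step 4: realising the distances.* Put $c_j=\cos\sqrt{\pi^2/4+y_j}$. By (S.4), (S.7) and (S.8),
$$\varepsilon:=\max_j|c_j|\le C\sqrt{(\log d)/d}.$$
Define an even function $\gamma$ on $\mathbb Z/N\mathbb Z$ as follows. Put $\gamma(0)=1$ and $\gamma(N/2)=c_1$. Let $\gamma(1),\dots,\gamma(N/2-1)$ be a uniformly random ordering of the list made of $k/2-1$ copies of $c_1$ and $k/2$ copies of each other $c_j$.

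The circulant matrix $\Gamma=(\gamma(g-g'))_{g,g'}$ has eigenvalues
$$\lambda_\xi=1+(-1)^\xi c_1+2\sum_{g=1}^{N/2-1}\gamma(g)\cos(2\pi g\xi/N),\qquad\xi\in\mathbb Z/N\mathbb Z .$$
The eigenvalue $\lambda_0$ is not random. By (S.4) and (S.6),
$$\lambda_0=1-\frac1\pi\Big(\frac{\pi^2}4+k\sum_jb_j\Big)+O\Big(k\sum_jb_j^2\Big)=1-\frac\pi4+O(N/d).$$
So $\lambda_0\in[1/5,1/4]$ for large $d$.

For $\xi\ne0$ we have $2\sum_{g=1}^{N/2-1}\cos(2\pi g\xi/N)=-1-(-1)^\xi$, and hence $\mathbb E\lambda_\xi\ge1-3\varepsilon$. A transposition of the ordering changes $\lambda_\xi$ by at most $8\varepsilon$.

We apply the concentration inequality of Maurey (1979). If a function $F$ of a uniform permutation of at most $N$ objects changes by at most $L$ under each transposition, then $\mathbb P(|F-\mathbb EF|\ge s)\le2\exp(-cs^2/(NL^2))$. By (S.9), $N\varepsilon^2\le C(\log d)^{-3/2}$. Therefore
$$\mathbb P\big(\lambda_\xi\le0\text{ for some }\xi\ne0\big)\le2N\exp\big(-c(\log d)^{3/2}\big)<1 .$$

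For some ordering, then, $\Gamma$ is positive definite. Since $N\le d$, it is the Gram matrix of $N$ distinct points $x_g\in\mathbb S^d$, and these have the distances required in Step 3.

Their mean $\bar x$ satisfies $\langle x_g,\bar x\rangle=\lambda_0/N=|\bar x|^2$ for every $g$. So they all lie in a cap with $\tau^2=\lambda_0/N$. By (S.5) its volume is at most $e^{-d/(10N)}$, and (S.9) proves (i). $\square$

### S.5. *Proof of Theorem 3.1.*

Write $r=r_h$, and put
$$\kappa_n=\frac{2\,\mathrm d_h\sqrt{nh}}{r^2},\qquad\sigma^2=d\int_0^1(1-t^2)^2t^{d-1}\,dt=\frac8{(d+2)(d+4)} .$$

LEMMA S.3. *The critical value $q_n$ of $\phi^{\rm hom}_{n,h}$ satisfies $\liminf\kappa_nq_n\ge\sigma\sqrt{2/\pi}$. Moreover $\mathbb E\,\mathcal W_2^2(s_h(\hat\mu_n),s_h(\mu_0))=o(\mathrm d_h^2)$ under the null hypothesis.*

PROOF. Let $X_1,\dots,X_n$ be i.i.d. from $\mu_0$, and put $Y_i=\kappa_n(\mathrm d_{\hat\mu_n,h}(X_i)-\mathrm d_h)$. With probability tending to one, $\mathrm{dist}(X_1,X_2)>2r$. Condition on such values $x_1,x_2$, and let $x$ be either of them.

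For each fixed $t>0$, $\hat\mu_n(\overline{\mathrm B}(x,tr))/h\to t^d$ in probability. So $\rho_{\hat\mu_n}(x)/r\to1$ in probability.

The function $s\mapsto hs-K_{\sqrt s}\hat\mu_n(x)$ is concave. At $s=r^2$ it has the supergradient $h-\hat\mu_n(\overline{\mathrm B}(x,r))=O_P(\sqrt{h/n})$. By (S.1),
$$0\le h\,\mathrm d_{\hat\mu_n,h}(x)^2-\big(hr^2-K_r\hat\mu_n(x)\big)\le|\rho_{\hat\mu_n}(x)^2-r^2|\;O_P(\sqrt{h/n})=o_P\big(r^2\sqrt{h/n}\big).$$
Also $h\,\mathrm d_h^2=hr^2-K_r\mu_0(x)$. With $\psi_x=(1-\mathrm{dist}(x,\cdot)^2/r^2)_+$, we obtain
$$\frac{\sqrt{nh}}{r^2}\big(\mathrm d_{\hat\mu_n,h}(x)^2-\mathrm d_h^2\big)=-\frac1{\sqrt{nh}}\sum_{l\ge3}\big(\psi_x(X_l)-\mathbb E\psi_x(X_l)\big)+o_P(1).$$

Here $0\le\psi_x\le1$, $\mathbb E\psi_x\le h$, $\mathbb E\psi_x^2\sim\sigma^2h$ and $\psi_{x_1}\psi_{x_2}=0$. By Lindeberg's theorem, $(Y_1,Y_2)$ converges in law to a pair of independent $\mathscr N(0,\sigma^2)$ variables.

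By exchangeability, for each $L$ the average $n^{-1}\sum_i\min(|Y_i|,L)$ converges in $L^2$ to $\mathbb E\min(\sigma|Z|,L)$, where $Z$ is standard normal. This average is at most $\kappa_nT^{\rm hom}_{n,h}$. Letting $L\to\infty$ proves the first claim.

The expectation in the second claim equals $\mathbb E(\mathrm d_{\hat\mu_n,h}(X_1)-\mathrm d_h)^2$. We have shown that $\mathrm d_{\hat\mu_n,h}(X_1)/\mathrm d_h\to1$ in probability. Up to the diameter of $\mathscr X$, a ball of radius $t$ has volume at least $ct^d$. So for $L\ge L_0$, the Chernoff bound gives
$$\mathbb P\big(\rho_{\hat\mu_n}(X_1)>Lr\big)\le e^{-c'nhL^d}.$$
Since $\mathrm d_{\hat\mu_n,h}\le\rho_{\hat\mu_n}$, the square of the ratio is uniformly integrable. The second claim follows. $\square$

PROOF OF THEOREM 3.1(i). Lemma S.3 and Jensen's inequality for quantile functions give $\mathcal W_2(\bar s_{n,h},s_h(\mu_0))=o(\mathrm d_h)$. By Markov's inequality, both critical values are then $o(\mathrm d_h)$.

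For any sample in $A$, Theorem 2.1(ii) gives $T^{\rm hom}_{n,h}\ge c\,\mathrm d_h$. Since $\mathcal W_2\ge\mathcal W_1$, it also gives $T^{\rm iid}_{n,h}\ge(c-o(1))\,\mathrm d_h$. $\square$

PROOF OF THEOREM 3.1(ii).

*Step 1: parameters.* Let $\Lambda$ be a densest lattice in $\mathbb R^d$, with minimal distance $1$. By Korkine and Zolotareff (1877), such a lattice has at least $k=d(d+1)/2$ pairs $\pm v_1,\dots,\pm v_k$ of minimal vectors. Put
$$P=\Big\{\sum_l\epsilon_lv_l:\epsilon\in\{0,1\}^k\Big\}.$$
Changing one $\epsilon_l$ at a time shows that each point of $P$ has at least $k$ points of $P$ at distance $1$. The same holds for any union of lattice translates of $P$.

At $w=1/(k+1)$, the increasing function $w/(1-w)^2$ equals $(k+1)/k^2\le2/d^2$. Hence $w_d>1/(k+1)$. Choose $w\in(1/(k+1),w_d)$, and set
$$a^2=\frac d{(d+2)(1-w)} .$$
If $w$ is close enough to $w_d$, there is $v$ such that
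$$\frac{a^d}{2^d\Delta_d^L\,w}<v<\mu_0(U),\qquad a^4w<\sigma^2. \tag{S.10}$$
The last inequality is equivalent to $w<w_d$.

Fix $\lambda\in(1,2)$, close enough to $1$ for the requirements below, and apply (C1). The constants in $O(\lambda-1)$ depend only on $d$ and $w$.

*Step 2: an invisible measure with nearly equal weights.* For each $j$, consider the lattice translates of $P$ contained in $(\lambda^2ar)^{-1}R_j$. Summed over $j$, the number of lattice points they cover is asymptotic to
$$\frac{2^d\Delta_d^L\sum_j|R_j|}{h\,(\lambda^2a)^d}.$$
By (S.10), this exceeds $1/(wh)$ by a fixed factor when $\lambda$ is close to $1$. Adding translates one at a time, we obtain $N$ points $z_i$, with cube indices $j(i)$, such that $\bar w:=1/(Nh)\to w$.

For $t\in[\lambda^{-2},\lambda^2]$, put
$$x_i(t)=\Phi_{j(i)}(t\,a\,r\,z_i),\qquad s_\pm=t\,a\,r\,\lambda^{\pm1},\qquad\beta=\frac h{k+1}<\frac1N .$$
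For small $h$ these points are $s_-$-separated, and each has at least $k$ others within distance $s_+$. Thus, for every $p\in\Sigma_\beta$,
$$\rho_{\mu_{t,p}}(x_i(t))\le s_+,\qquad s_-^2(1-p_i/h)_+\le g_i(t,p)^2\le s_+^2(1-p_i/h)_+ . \tag{S.11}$$

Let $p$ be balanced with value $c$. Apply (S.11) to an index with $p_i\le1/N$, and to an index with $p_i\ge1/N>\beta$. This gives
$$s_-^2(1-\bar w)\le c^2\le s_+^2(1-\bar w). \tag{S.12}$$
By (1.1), $a^2r^2(1-\bar w)\sim\mathrm d_h^2$. So for small $h$ we have $c<\mathrm d_h$ at $t=\lambda^{-2}$, and $c>\mathrm d_h$ at $t=\lambda^2$. Lemma S.1 gives a balanced pair $(t,p)$ with value $\mathrm d_h$. Put $\nu_n=\mu_{t,p}$.

By (S.11) and (S.12), every index satisfies
$$p_i/h\ge1-\lambda^4(1-\bar w).$$
When $\lambda$ is close to $1$, this exceeds $1/(k+1)$ by a fixed margin. So $p_i>\beta$ and $g_i=\mathrm d_h$ for all $i$, which means that $\nu_n$ is $h$-invisible. The same two displays now give $1-p_i/h\ge\lambda^{-4}(1-\bar w)$. Hence
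$$p_i/h=w+O(\lambda-1)\qquad\text{for all }i. \tag{S.13}$$

*Step 3: sampling fluctuations.* Let $\hat p_i$ be the empirical frequencies of an $n$-sample from $\nu_n$. Put $e_i=\hat p_i-p_i$ and $\hat g_i=g_i(t,\hat p)$.

We have $N=O(n)$ and $\min_inp_i/\log n\to\infty$. The Chernoff bound and a union bound give $\max_i|e_i|/p_i\to0$ in probability. In particular $\hat p\in\Sigma_\beta$ with probability tending to one.

On that event, both maxima in (S.1) are attained at radii at most $s_+$. Therefore
$$h\,|\hat g_i^2-\mathrm d_h^2|\le s_+^2|e_i|+(s_+^2-s_-^2)\sum_{l\sim i}|e_l|,$$
where $l\sim i$ means $0<\mathrm{dist}(x_i(t),x_l(t))\le s_+$. The number of such $l$ is bounded in terms of $d$. It follows that $\max_i|\hat g_i/\mathrm d_h-1|\to0$ in probability.

Now $T^{\rm hom}_{n,h}=\sum_i\hat p_i|\hat g_i-\mathrm d_h|$. Using (S.13), we find that with probability tending to one,
$$\kappa_nT^{\rm hom}_{n,h}\le\big(a^2w+O(\lambda-1)\big)\sqrt{nh}\;S,\qquad S=\sum_i|e_i| .$$

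The normal approximation to the binomial law gives $\mathbb E|e_i|\sim\sqrt{2p_i/(\pi n)}$, uniformly in $i$. Since $\sum_i\sqrt{p_i}\le\sqrt N$,
$$\limsup\sqrt{nh}\;\mathbb ES\le\sqrt{2/(\pi w)} .$$
Changing one observation changes $S$ by at most $2/n$. By the Efron–Stein inequality, $\mathrm{Var}(\sqrt{nh}\,S)\le2h\to0$. Hence, with probability tending to one,
$$\kappa_nT^{\rm hom}_{n,h}\le a^2\sqrt w\,\sqrt{2/\pi}+O(\lambda-1).$$
By (S.10), the right side is strictly less than $\sigma\sqrt{2/\pi}$ when $\lambda$ is close to $1$. Lemma S.3 then shows that the power tends to zero.

*Step 4: smoothing.* Replace each atom of $\nu_n$ by a smooth bump of the same mass, supported in $U$ and within distance $\epsilon_n=o(1/\kappa_n)$ of the atom. Couple the two samples so that each observation moves by at most $\epsilon_n$.

Every pairwise distance changes by at most $2\epsilon_n$. The same is then true of each value $\mathrm d_{\hat\mu_n,h}(X_i)$, and so of $T^{\rm hom}_{n,h}$. The conclusion of Step 3 is unchanged. $\square$
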